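# Escaping the Precision Barrier in Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe linear bandit, a learner solves an unknown linear program from noisy feedback, and pays in each round for lost reward and for constraint violation. Gangrade, Chen and Saligrama showed that this cost faces a *precision barrier*: for each algorithm and horizon $T$, some well-separated instance costs $\Omega(\sqrt T)$. Their bound does not say which instances pay. We determine the sets of nondegenerate instances on which a single algorithm can escape it.

Up to logarithmic factors in the cost, these are exactly the countable unions of sets on which the optimum satisfies an explicit anisotropic Hölder condition. This gives a sharp analogue of the Morse–Sard theorem. The best exponent attainable on programs whose optima cover a given set is an explicit function of the packing dimension of that set. With one unknown constraint in $\mathbb R^d$, the exponent for a whole segment of optima is $1/(2d)$, whereas for optimistic methods it is $1/2$. A similar gap arises for constraints on a grid of width $1/q$. The typical cost is then $\widetilde\Theta(\min(\sqrt T,q^{2r/(r+1)}))$, where $r$ is the dimension of the span of the face containing the optimum, while optimistic methods pay $\widetilde\Omega(\min(\sqrt T,q^r))$.

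## 1 Introduction

**The precision barrier.** The safe linear bandit (SLB) problem concerns the program
$$\max\{\langle\theta,x\rangle: x\in\mathcal X,\ Ax\le\alpha\},$$
in which the polytope $\mathcal X\subset\mathbb R^d$ and the levels $\alpha\in\mathbb R^U$ are known, but $\theta$ and $A$ are not. Each action $x_t$ returns noisy values of $\langle\theta,x_t\rangle$ and $Ax_t$. With $x^*$ the optimum and $a^i$ the rows of $A$, the efficacy regret and safety violation are
$$\mathscr E_T=\sum_{t\le T}\langle\theta,x^*-x_t\rangle_+,\qquad \mathscr S_T=\sum_{t\le T}\max_i(\langle a^i,x_t\rangle-\alpha^i)_+ .$$

Gangrade, Chen and Saligrama (2024), henceforth GCS, proved that large gaps do not suffice to make both quantities small. Two constraints that differ by $T^{-1/2}$ cannot be told apart in $T$ rounds, so one of the two instances costs $\Omega(\sqrt T)$. They argue that this obstruction is pervasive. They also show that it disappears if $A$ is known to lie in a finite set, in which case their doubly-optimistic method DOSS pays $O(\log^2T)$.

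**Motivating Examples.** Much lies between these two results. A mechanistic model of a treatment may tie its efficacy to its side-effects, leaving infinitely many possible programs but far from all of them. Coefficients may be rounded to a grid so fine that the dependence on its width matters more than its finiteness. Even a learner with no prior knowledge may be tuned to favour some instances. The lower bound of GCS settles none of these cases, since its hard instance changes with the algorithm and the horizon. We therefore ask:

> On which sets of programs can one algorithm beat $\sqrt T$, by how much, and how many different optima can those programs have?

**Our Contributions** answer this near any nondegenerate program at which $k\ge1$ unknown constraints bind.

- **Escape is rare.** The largest volume of instances on which an algorithm can beat the barrier by a factor $\lambda$ is of order $\lambda^{-2k}$, up to logarithms (§4). In particular, almost every *fixed* instance pays $\sqrt T/\log T$ at all large horizons.
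- **The escape sets have a complete description.** Up to a factor $\log^2T$, cost $T^\beta$ is attainable on a set if and only if that set is a countable union of *flat* sets (§5).
- **Escape is possible for a continuum of optima.** For every set $X$ of target optima, we find the best exponent attainable on programs whose optima cover $X$ (§6). It is always below $1/2$. If $U\ge3k$, the cost can be polylogarithmic while the optima fill a $k$-dimensional ball.
- **Optimism can be polynomially suboptimal.** We find the corresponding exponent for a class of methods that contains DOSS. We also show that on typical finite-precision programs, a simple modification of DOSS pays $q^{2r/(r+1)}$, which is optimal, where DOSS pays at least $q^r$, both up to logarithms (§7).

**The main idea** is that an instance splits into three blocks of coordinates, each with its own price. The *optimum* must be known to accuracy $T^{\beta-1}$ if the cost is to be $T^\beta$. The *reward and slack-constraint levels at the optimum* are learned to accuracy $T^{-1/2}$ for free. The *remaining coefficients* are visible only away from the optimum, and a budget of $T^\beta$ buys accuracy $T^{-\beta/2}$ for them. Escape occurs when the last two blocks determine the first. Optimistic methods hardly ever pay for the third block.

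### 1.1 Related Work

**Safe and Structured Bandits.** GCS is the closest work, and we use its model and selection rule. Gangrade and Saligrama (2025) give efficient methods with $\sqrt T$ guarantees. For structured bandits, instance-optimality has mainly been studied at the logarithmic scale (Graves and Lai, 1997; Combes et al., 2017; Wagenmaker and Foster, 2023). At that scale, optimism can miss the optimal coefficient of $\log T$ (Lattimore and Szepesvári, 2017); here it misses the exponent. Lattimore (2015) describes the price of favouring particular arms. Kleinberg and Slivkins (2010) prove a dichotomy between logarithmic and $\sqrt T$ regret in Lipschitz bandits, governed by countability of the action space. In our problem, a whole range of exponents occurs.

**Superefficiency.** Escape sets are analogous to sets of superefficiency in estimation. In regular one-parameter models these are null (Le Cam, 1953), and under a strong definition even countable (Vovk, 2009). Our lower bounds start from Le Cam's two-point method. Our handling of countable unions follows the enumeration idea of Cover (1973).

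**Critical Values.** The covering argument in §6 is the one behind the theorem of Sard (1942) and its quantitative form (Yomdin, 1983). The matching construction draws on the example of Whitney (1935), on arithmetic coding, and on digit interleaving (Shannon, 1949). Hölder parametrisations of sets of given box dimension are known (e.g. Balka and Keleti, 2024), and we prove the version we need. Our contribution is to show that this geometry exactly governs SLBs.

## 2 Problem Setup

Vectors carry the Euclidean norm and matrices the Frobenius norm.

**Setting.** Let $d\ge2$, and let $\mathcal X$ be a full-dimensional polytope in the unit ball. An *instance* is a $(U+1)\times d$ matrix $M$ with rows $\theta,a^1,\dots,a^U$, each of norm at most $1$, whose program is feasible. Its optimal value is $v(M)$.

**Play.** In round $t$, the learner picks $x_t\in\mathcal X$, possibly at random, and observes $Mx_t+w_t$. The $w_t$ are independent standard Gaussian vectors. Our algorithmic guarantees use only conditional $1$-subGaussianity. Statements about $T\to\infty$ refer to algorithms that are not told $T$. Throughout, $T\ge2$.

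**Metrics.** Define
$$\ell_M(x)=\max\Big\{0,\ v(M)-\langle\theta,x\rangle,\ \max_i\big(\langle a^i,x\rangle-\alpha^i\big)\Big\}\in[0,2],$$
$$\mathscr L_T=\sum_{t\le T}\ell_M(x_t),\qquad \mathscr Q_T=\sum_{t\le T}\ell_M(x_t)^2 .$$
The *cost* $\mathscr L_T$ lies between $\max(\mathscr E_T,\mathscr S_T)$ and $\mathscr E_T+\mathscr S_T$. The quantity $\mathscr Q_T$ measures how much the learner explores far from the optimum.

Write $\mathsf L_T(M)$ and $\mathsf Q_T(M)$ for the $7/8$-quantiles of these variables under $M$. We prove lower bounds on the quantiles and upper bounds on the expectations. Since $\mathsf L_T\le8\,\mathbb E\mathscr L_T$, each is the stronger form. Note also that $\mathsf Q_T\le2\mathsf L_T$.

**Assumptions.** Fix an instance $M_0$ with rows of norm less than $1$ and optimum $x_0\ne0$. We assume that it is *nondegenerate*: exactly $d$ constraints, known or unknown, bind at $x_0$, their normals are independent, and $\theta$ is a strictly positive combination of these normals.

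Let $J$ index the binding unknown constraints, and suppose $k=|J|\ge1$. Then $x_0$ lies in the relative interior of a $k$-dimensional face $F$ of $\mathcal X$. Let $\mathcal N$ be a sufficiently small closed ball around $M_0$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\mathcal X,\alpha,M_0$ and $\mathcal N$.

**Coordinates.** Fix a column index $e$ at which $x_0$ is nonzero. To each $M\in\mathcal N$ we attach:

- its optimum $x\in F$;
- the vector $u\in\mathbb R^p$ of entries of $Mx$ outside $J$, where $p=U+1-k$;
- the array $G\in\mathbb R^n$ obtained by deleting column $e$ of $M$, where $n=(U+1)(d-1)$.

For a pair $M,M'\in\mathcal N$, we write
$$\xi=\|x-x'\|,\qquad \iota=\|(M-M')x\|,\qquad \delta=\|M-M'\| .$$

**Lemma 2.1.** *For small enough $\mathcal N$, the following hold.*

1. *The map $M\mapsto(x,u,G)$ is bi-Lipschitz from $\mathcal N$ onto a neighbourhood of $(x_0,u_0,G_0)$ in $\operatorname{aff}F\times\mathbb R^p\times\mathbb R^n$.*
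2. *$c\|z-x\|\le\ell_M(z)\le\|z-x\|$ for all $z\in\mathcal X$.*
3. *$\|(M-M')_Jx\|\asymp\xi$, and $\iota\asymp\xi+\|u-u'\|$.*

This is shown in §A.

## 3 Doubly-Optimistic Play with Probes

### 3.1 Confidence Sets

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$, and let $\hat M_t$ be the $1$-regularised least squares estimate from the first $t-1$ rounds. Put
$$\omega_t=(U+1)\Big(1+\sqrt{2\log((U+1)t^2)+d\log(1+t/d)}\Big)^2,$$
$$\mathcal C_t=\{M':\|(M'-\hat M_t)V_{t-1}^{1/2}\|^2\le\omega_t\}.$$
Theorem 2 of Abbasi-Yadkori et al. (2011), applied to each row, and their Lemma 11 give
$$\mathbb P_M(M\notin\mathcal C_t)\le t^{-2},\qquad \sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T/d).\tag{1}$$

### 3.2 The Selection Rule

Fix linearly independent points $b_1,\dots,b_d\in\mathcal X$.

> **Algorithm 1.** *Input:* a finite or infinite list of closed families of instances $\mathsf P_1,\mathsf P_2,\dots$, and a nondecreasing schedule $g_t\ge0$.
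>
> In round $t$, if $\lambda_{\min}(V_{t-1})<4\omega_tg_t$, then *probe*: play the next $b_i$ in cyclic order. Otherwise:
> 1. Select the first family $\mathsf P_j$, $j\le t$, that meets $\mathcal C_t$. If there is none, select the family of all instances.
> 2. Among the members of the selected family that lie in $\mathcal C_t$, let $M_t$ have the largest value. Play an optimum $x_t$ of $M_t$, or any action if there is no such member.

With one family and $g_t=0$, this is the DOSS rule restricted to that family. Under an instance $M$, call round $t$ *good* if it is not a probe and $M\in\mathcal C_t$. In good rounds, write $\iota_t=\|(M_t-M)x_t\|$. The following is shown in §A.

**Lemma 3.1.** *Under any instance $M$, Algorithm 1 has these properties.*

1. *The expected number of rounds $t\le T$ that are not good is $O(1+g_T\log T)$.*
2. *In a good round, $g_t\|M'-M\|^2\le1$ for all $M'\in\mathcal C_t$.*
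3. *The sum of $\iota_t^2$ over good rounds $t\le T$ is $O(\log^2T)$ on every run.*
4. *In a good round in which the selected family contains $M$, $\ell_M(x_t)\le\iota_t$.*

Call an algorithm *non-probing* at $M$ if $\mathsf Q_T(M)=O(T^\chi)$ for every $\chi>0$. By Lemma 3.1, DOSS restricted to any closed family containing $M$ is non-probing, with $\mathsf Q_T=O(\log^2T)$. The same holds with the confidence sets of GCS at any fixed failure probability below $1/8$ (GCS, §3.1 and §4).

## 4 Warm Up: The Volume of Cheap Instances

All of our lower bounds use one inequality. It says that two instances which are both cheap, and too close to be separated by exploration, must have nearly the same optimum.

**Lemma 4.1.** *There is a $C_0\ge8$ such that the following holds for every algorithm, horizon $T$, and $H,D\ge1$. If $M,M'\in\mathcal N$ satisfy $\mathsf L_T(M),\mathsf L_T(M')\le H$, $\mathsf Q_T(M)\le D$ and $\delta^2\le1/(C_0D)$, then*
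$$\xi\le C_0H\,(1/T+\iota^2).$$

Fix $u$ and $G$, so that $\delta\asymp\iota\asymp\xi$. The lemma then forces cheap optima into clusters of diameter $O(H/T)$ that lie $\Omega(1/H)$ apart. This gives the following, proved along with the lemma in §B.

**Theorem 4.2.** *Let $1\le H\le\sqrt T$. For every algorithm,*
$$\operatorname{vol}\{M\in\mathcal N:\mathsf L_T(M)\le H\}\le C(H^2/T)^k .$$
*Conversely, some algorithm, depending on $H$ and $T$, has $\mathbb E\mathscr L_T\le CH\log^2T$ on a subset of $\mathcal N$ of volume at least $c(H^2/T)^k$.*

*Further, for every algorithm and almost every $M\in\mathcal N$, $\mathsf L_T(M)\ge\sqrt T/\log T$ for all large $T$.*

Sets on which the exponent improves are therefore null. We next identify them.

## 5 The Structure of Escape Sets

Fix $0\le\chi\le\beta<1/2$. Here $T^\beta$ is the target cost and $T^\chi$ is the budget for exploration. For $M,M'\in\mathcal N$, define
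$$\varrho=\|u-u'\|^2+\|G-G'\|^{2/\chi},$$
where the second term is omitted if $\chi=0$. Informally, $1/\varrho$ is the time at which the learner can separate $M$ from $M'$ through $u$ or $G$. Confusing them until then costs $\xi/\varrho$, and this is affordable when it is at most $\varrho^{-\beta}$.

**Definition 5.1.** A set $\mathsf P\subset\mathcal N$ is *$(\beta,\chi)$-flat* if there is a $K$ such that $\xi\le K\varrho^{1-\beta}$ for all $M,M'\in\mathsf P$.

The next result, proved in §C, shows that flatness is the only mechanism of escape. Its implicit constants may depend on the instance.

**Theorem 5.2.**

1. *For every algorithm, the set of $M\in\mathcal N$ at which $\mathsf L_T=O(T^\beta)$ and $\mathsf Q_T=O(T^\chi)$ is a countable union of $(\beta,\chi)$-flat sets.*
2. *For every countable union of $(\beta,\chi)$-flat sets, Algorithm 1 with suitable input has $\mathbb E\mathscr L_T=O(T^\beta\log^2T)$ on each member. On every instance, inside the union or not, it has $\mathbb E\mathscr L_T=O(\sqrt T\log T)$ and $\mathbb E\mathscr Q_T=O(T^\chi\log^2T)$.*

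When $\chi=\beta$, the condition on $\mathsf Q_T$ is automatic, so the theorem describes escape by unrestricted algorithms. By the second part, favouring a set leaves the $\sqrt T$ rate intact elsewhere.

Since $2(1-\beta)>1$, a flat set is a Lipschitz graph over $(u,G)$. Escape sets thus have Hausdorff codimension at least $k$. The flat set $\{x=x_0\}$ attains this bound, but it has only one optimum. The more informative measure of an escape set is the size of its set of optima.

## 6 A Morse–Sard Theorem for the Optima of Escape Sets

On a flat set, the optimum is a Hölder function of order greater than one, as a smooth function is on its critical set. The optima of an escape set therefore behave like critical values. Such sets are constrained in size, but as Whitney found, they can contain an interval.

Let $X_0$ be a small closed ball around $x_0$ in $F$. Write $\overline{\dim}_B$ for upper box dimension. The *packing dimension* is
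$$\dim_PX=\inf\Big\{\sup_i\overline{\dim}_BX_i:\ X\subset\bigcup_{i\in\mathbb N}X_i\Big\}$$
(Falconer, 2003, Ch. 3).

**Definition 6.1.** For nonempty $X\subset X_0$, let $\beta^*(X)$ be the infimum of those $\beta>0$ for which some algorithm has $\mathsf L_T=O(T^\beta)$ on a subset of $\mathcal N$ whose optima cover $X$. Define $\beta^\circ(X)$ in the same way, but require the algorithm to be non-probing on that subset.

Our main result gives both exponents for every $X$.

**Theorem 6.2.** *Let $s=\dim_PX$, and recall that $p=U+1-k$ and $n=(U+1)(d-1)$. Then*
$$\beta^*(X)=\Big(\frac{2s-p}{2s+n}\Big)_+<\frac12,\qquad \beta^\circ(X)=\min\Big\{\frac12,\Big(\frac{2s-p}{2s}\Big)_+\Big\},$$
*where both are $0$ if $s=0$.*

The formula comes from a count. By time $T$, the learner can distinguish $T^{p/2}$ values of $u$ and $T^{\chi n/2}$ values of $G$. It must locate the optimum in one of about $T^{(1-\beta)s}$ cells of $X$. This requires
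$$2(1-\beta)s\le p+\chi n .$$
The two exponents correspond to $\chi=\beta$ and $\chi=0$. The following proposition shows that the count is both necessary and achievable at all scales at once. It and the theorem are proved in §D.

**Proposition 6.3.** *Let $s_*=(p+\chi n)/(2(1-\beta))$. The optima of a $(\beta,\chi)$-flat set have upper box dimension at most $s_*$. Conversely, every $X\subset X_0$ with $\overline{\dim}_BX<s_*$ is the set of optima of a $(\beta,\chi)$-flat set.*

**One Unknown Constraint.** Take $U=k=1$, and let $X$ be a segment. Then
$$\beta^*(X)=\frac1{2d},\qquad\beta^\circ(X)=\frac12 .$$
So for each $\varepsilon>0$, there is a family whose optima fill a segment and on which Algorithm 1 pays $O(T^{1/(2d)+\varepsilon})$. DOSS cannot attain any exponent below $1/2$ throughout this family, even when the family is revealed to it.

**Slack Constraints.** If $U\ge3k$, then $p>2k$, so all of $X_0$ is the set of optima of a $(0,0)$-flat family. On this family the cost is $O(\log^2T)$. Polylogarithmic efficacy regret and violation therefore do not require the possible optima to be discrete. The signals from the reward and the slack constraints can supply the missing precision.

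## 7 Typical Programs with Finite Precision

The extremal families of §6 are built for the purpose. The same geometry also separates probing from optimism in the finite-precision model of GCS (§7.1), whose bound involves an unspecified constant depending on the grid.

Suppose that $\mathcal X$ has rational vertices, and let $r=\dim\operatorname{span}F\in\{k,k+1\}$. Let $\mathsf P^q$ be the family of all instances with $A\in q^{-1}\mathbb Z^{U\times d}$, where $q$ is a sufficiently large integer.

We draw an instance as follows. The objective is that of $M_0$. The matrix $A$ is uniform among the grid matrices for which $\|M-M_0\|$ is at most half the radius of $\mathcal N$. Independently, $\alpha$ is uniform on a small fixed cube around its nominal value, and is revealed to the learner. Write $\Pr$ for this law, and put
$$h_q=q^{2r/(r+1)} .$$

**Theorem 7.1.**

1. *For $h\ge h_q$, run Algorithm 1 with the single family $\mathsf P^q$ and $g_t=\min(h,\sqrt t)$. Outside a set of instances of probability at most $C(h_q/h)^{(r+1)/2}$,*
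$$\mathbb E\mathscr L_T\le C\min(h,\sqrt T)\log^2T\qquad\text{for all }T.$$
2. *For every algorithm, horizon $T$, and $H,D\ge1$,*
$$\Pr(\mathsf L_T\le H,\ \mathsf Q_T\le D)^2\le C\Big(\frac{HD^{(r-1)/2}}{q^r}+\frac{H^2}T\Big).$$

The proof is in §E. Taking $D=2H$ shows that every algorithm pays $\Omega(\min(\sqrt T,h_q))$ on $99\%$ of instances, which matches the first part up to $\log^2T$. Taking $D=C\log^2T$ shows that finite-precision DOSS pays
$$\Omega\big(\min(\sqrt T,\ q^r/\log^{r-1}T)\big)$$
on $99\%$ of instances. Both conclusions apply once the stated quantity exceeds a constant.

For one binding constraint on an edge that is not collinear with the origin, the two costs are $q^{4/3}$ and at least $q^2$. As $r$ grows, the optimal exponent stays below $2$, while that of optimism is unbounded.

The exponent is again a count. A cost of $h$ locates a binding row to accuracy $1/h$ along the optimum, and to accuracy $h^{-1/2}$ in the other $r-1$ relevant directions. This box typically isolates a grid point when $h^{-(r+1)/2}\approx q^{-r}$.

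## 8 Discussion

The precision barrier holds at almost every instance, as GCS suggested. Its exceptional sets can nonetheless contain every nearby optimum, and exploiting them may require actions that are known to be poor. This is what optimistic methods miss.

Our results are local to nondegenerate programs, and we have not tracked how their constants depend on dimension or conditioning. They are also statistical: Algorithm 1 optimises over an arbitrary family, which may be computationally hard. We leave open the structure of escape sets at degenerate programs, and whether the factor $\log^2T$ in Theorem 5.2 can be reduced.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- R. Balka and T. Keleti. Lipschitz images and dimensions. *Adv. Math.*, 2024.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
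- T. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1973.
- K. Falconer. *Fractal Geometry*, 2nd ed. Wiley, 2003.
- A. Gangrade, T. Chen and V. Saligrama. Safe linear bandits over unknown polytopes. *COLT*, 2024. arXiv:2209.13694.
- A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- R. Kleinberg and A. Slivkins. Sharp dichotomies for regret minimization in metric spaces. *SODA*, 2010.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.
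- A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 1942.
- C. Shannon. Communication in the presence of noise. *Proc. IRE*, 1949.
- V. Vovk. Superefficiency from the vantage point of computability. *Statist. Sci.*, 2009.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

## Appendix A: Local Geometry and the Behaviour of Algorithm 1

**Proof of Lemma 2.1.** Nondegeneracy is an open condition. So the same $d$ constraints bind throughout $\mathcal N$, their normals $\nu_1,\dots,\nu_d$ form a uniformly invertible matrix, and $\theta=\sum_i\lambda_i\nu_i$ with $c\le\lambda_i\le C$. In particular, $(x,u,G)$ is a smooth function of $M$.

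*Part 1.* Take $(x,u,G)$ near $(x_0,u_0,G_0)$. Require that $Mx$ have entries $\alpha_J$ on $J$ and $u$ elsewhere. Since the $e$th coordinate of $x$ is nonzero, this determines the deleted column smoothly. The resulting $M$ is near $M_0$, and $x$ solves its binding equations, so $x$ is its optimum. We have constructed a smooth local inverse.

*Part 2.* The upper bound holds because $\ell_M$ is $1$-Lipschitz and vanishes at $x$. For the lower bound, put $s_i=\langle\nu_i,z-x\rangle$. Then $s_i\le\ell_M(z)$ for every $i$, and
$$\sum_i\lambda_is_i=\langle\theta,z-x\rangle\ge-\ell_M(z).$$
Hence $|s_i|\le C\ell_M(z)$ for all $i$, and invertibility gives the claim.

*Part 3.* Write
$$(M'-M)x=M'(x-x')+(M'x'-Mx).$$
On $J$, the second term vanishes. The known binding normals annihilate $x-x'$, so invertibility gives $\|M'_J(x-x')\|\asymp\xi$. Outside $J$, the right side is $u'-u+O(\xi)$. Both claims follow. ∎

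**Proof of Lemma 3.1.** Each full cycle of probes raises $\lambda_{\min}(V_t)$ by at least $\lambda_{\min}(\sum_ib_ib_i^\top)>0$. There are therefore $O(1+\omega_Tg_T)$ probes up to time $T$. By (1), the expected number of rounds with $M\notin\mathcal C_t$ is at most $2$. This proves part 1.

In a good round, every $M'\in\mathcal C_t$ satisfies $\|(M'-M)V_{t-1}^{1/2}\|^2\le4\omega_t$. Since $\lambda_{\min}(V_{t-1})\ge4\omega_tg_t$, part 2 follows. The same bound gives $\iota_t^2\le4\omega_t\|x_t\|_{V_{t-1}^{-1}}^2$, so (1) yields part 3.

For part 4, let $\theta_t$ and $a_t^i$ be the rows of $M_t$. Since $M$ is a candidate, $\langle\theta_t,x_t\rangle\ge v(M)$. Also $\langle a_t^i,x_t\rangle\le\alpha^i$ for all $i$. Each term in $\ell_M(x_t)$ is thus at most the absolute value of an entry of $(M_t-M)x_t$. ∎

## Appendix B: The Two-Instance Inequality and the Volume Bound

**Proof of Lemma 4.1.** We have $\iota^2\le\delta^2\le1/8$. Let $N=\min(T,\lfloor1/(8\iota^2)\rfloor)$, with $N=T$ if $\iota=0$. Then $N\ge1$ and $1/N\le1/T+16\iota^2$.

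Run the algorithm for $N$ rounds, but halt it as soon as an action makes $\sum_t\ell_M(x_t)^2$ exceed $D$. The halt occurs before the feedback to that action is drawn. We use this same rule, with the function $\ell_M$, under both instances.

By Lemma 2.1(2),
$$\|(M-M')x_t\|^2\le2\iota^2+2\delta^2\|x_t-x\|^2\le2\iota^2+2C\delta^2\ell_M(x_t)^2 .$$
The KL divergence between the laws of the stopped record is half the expected sum, under $M$, of the left side over the observed rounds. It is therefore at most $N\iota^2+C\delta^2D$, which is at most $1/4$ for large $C_0$. By Pinsker's inequality, the total variation distance is below $1/2$.

Let $E$ be the event that the run is not halted and $\sum_{t\le N}\ell_M(x_t)\le H$. This event is determined by the stopped record, and $\mathbb P_M(E)\ge3/4$. Hence $\mathbb P_{M'}(E)>1/4$.

Under $M'$, the event $\sum_{t\le N}\ell_{M'}(x_t)\le H$ has probability at least $7/8$, so it meets $E$. On a run in the intersection, Lemma 2.1(2) and the triangle inequality give
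$$cN\xi\le\sum_{t\le N}\big(\ell_M(x_t)+\ell_{M'}(x_t)\big)\le2H .$$
The claim follows upon enlarging $C_0$. ∎

**Proof of Theorem 4.2.** Fix $(u,G)$. By Lemma 2.1, pairs with these coordinates have $\delta\asymp\iota\asymp\xi$. Suppose both members of such a pair have $\mathsf L_T\le H$, and that $\xi\le c/H$ for a small $c$. Lemma 4.1 applies with $D=2H$ and gives $\xi\le CH/T+CH\xi^2$. The last term is at most $\xi/2$, so $\xi\le2CH/T$.

Cover $F$ by $O(H^k)$ cubes of diameter $c/H$. In each cube, the cheap optima have $k$-volume $O((H/T)^k)$. Integrating over $(u,G)$ proves the first claim.

For the converse, use orthonormal coordinates on $\operatorname{aff}F$. Let $\mathsf P$ consist of the $M\in\mathcal N$ whose optimum is within $H/(4T)$ of $x_0+H^{-1}\mathbb Z^k$. Since $H/(4T)\le1/(4H)$, these balls are disjoint, and Lemma 2.1(1) gives $\operatorname{vol}\mathsf P\gtrsim(H^2/T)^k$.

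Any pair in $\mathsf P$ has either $\xi\le H/(2T)$ or $\xi\ge1/(2H)$. In the second case, $\xi\le2H\xi^2\lesssim H\iota^2$. Run Algorithm 1 with this family and $g_t=0$. Under $M\in\mathsf P$, each good round costs $O(H(1/T+\iota_t^2))$, and Lemma 3.1 gives the bound.

Finally, apply the first claim with $T=2^j$ and $H=3\cdot2^{j/2}/j$ for large $j$. The volumes are $O(j^{-2k})$, which is summable. The Borel–Cantelli lemma and the monotonicity of $\mathsf L_T$ in $T$ prove the last claim. ∎

## Appendix C: Proof of the Structure Theorem

**Proof of Theorem 5.2, part 1.** The set in question is the union over integers $K\ge1$ of
$$\mathsf E_K=\{M\in\mathcal N:\mathsf L_T(M)\le KT^\beta\text{ and }\mathsf Q_T(M)\le KT^\chi\text{ for all }T\}.$$
Split $\mathsf E_K$ into finitely many pieces of diameter at most $\eta$. We show that each piece is flat if $\eta$ is small. Constants may now depend on $K,\beta,\chi$, but not on $\eta$.

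Take $M,M'$ in one piece with $\xi>0$, and set
$$T=\big\lceil(2C_0K/\xi)^{1/(1-\beta)}\big\rceil .$$
Then
$$2C_0KT^{\beta-1}\le\xi\le4C_0KT^{\beta-1}.\tag{2}$$
If $\delta^2\le1/(C_0KT^\chi)$, Lemma 4.1 gives $\xi\le C_0KT^\beta(1/T+\iota^2)$. By (2), this forces $\iota^2\ge1/T$. Thus
$$\iota\ge T^{-1/2}\qquad\text{or}\qquad\delta\gtrsim T^{-\chi/2}.\tag{3}$$
If $\chi=0$, the second alternative is excluded by taking $\eta$ small.

By Lemma 2.1,
$$\iota\lesssim\xi+\|u-u'\|,\qquad\delta\lesssim\xi+\|u-u'\|+\|G-G'\| .$$
Since $\xi\lesssim\eta$ and $\beta<1/2$, (2) shows that $\xi\sqrt T\to0$ uniformly as $\eta\to0$. For small $\eta$, the term $\xi$ is therefore negligible in both alternatives of (3). As $T^{-\chi/2}\ge T^{-1/2}$, we conclude that either $\|u-u'\|\gtrsim T^{-1/2}$, or else $\chi>0$ and $\|G-G'\|\gtrsim T^{-\chi/2}$.

In both cases $\varrho\gtrsim1/T$, and (2) gives $\xi\lesssim\varrho^{1-\beta}$. ∎

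**Proof of Theorem 5.2, part 2.** The closure of a flat set is flat, so we may take the given sets $\mathsf P_1,\mathsf P_2,\dots$ to be closed. Run Algorithm 1 on this list with $g_t=t^\chi(1+\log t)$. Rounds that are not good contribute $O(T^\chi\log^2T)$ to both expectations.

Let $M$ lie in the union, and let $\mathsf P_j$ be the first family containing it. Then $M$ is at positive distance from the earlier families. Since $g_t\to\infty$, Lemma 3.1(2) shows that every good round after a deterministic time $t_0(M)$ selects $\mathsf P_j$.

Consider the pair $(M_t,M)$ in such a round. Lemma 3.1(2) gives $\|G-G'\|\le t^{-\chi/2}$, and Lemma 2.1(3) gives $\|u-u'\|\lesssim\iota_t$. Hence $\varrho\lesssim1/t+\iota_t^2$. By flatness,
$$\ell_M(x_t)\le\xi\lesssim(1/t+\iota_t^2)^{1-\beta}\le t^\beta(1/t+\iota_t^2).$$
Summing with Lemma 3.1(3) gives $O(T^\beta\log^2T)$.

Now let $M$ be any instance. We claim that $\ell_M(x_t)\lesssim\iota_t$ in all good rounds after a deterministic time.

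- If the family of all instances is selected, this is Lemma 3.1(4).
- If a listed family is selected and $M\in\mathcal N$, it follows from Lemma 2.1(2) and (3).
- If $M\notin\mathcal N$, Lemma 3.1(2) shows that no listed family is selected in late good rounds.

Lemma 3.1(3) now bounds $\mathbb E\mathscr Q_T$. Together with Cauchy–Schwarz, it also bounds $\mathbb E\mathscr L_T$. ∎

## Appendix D: The Optima of Flat Sets

### D.1 Proof of Proposition 6.3

**The dimension bound.** Partition the range of $(u,G)$ into $O(T^{(p+\chi n)/2})$ boxes, of side $T^{-1/2}$ in $u$ and $T^{-\chi/2}$ in $G$. Within a box, $\varrho\lesssim1/T$. The members of a flat set lying over one box therefore have optima within $O(T^{\beta-1})$ of each other. Letting $T\to\infty$ gives the bound $s_*$.

For the converse, fix $s_0,s_1$ with
$$\overline{\dim}_BX<s_0<s_1<s_* .$$
We encode each $x\in X$ by a real number, and then spread the digits of that number over $u$ and $G$. Constants may depend on $X$ and on these exponents.

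**Step 1: a map $\phi:X\to[0,1]$ with $\|x-x'\|^{s_1}\lesssim|\phi(x)-\phi(x')|$.**

Choose an integer $R$ with $R^{s_1-s_0}\ge6$, and place $X$ in a half-open unit cube of $\operatorname{aff}F$. The *level-$j$ cubes* are its half-open $R$-adic subcubes of side $R^{-j}$ that meet $X$. Their number satisfies $N_j\lesssim R^{js_0}$.

For each $j\ge1$, put mass $2^{-j}/N_j$ on one point of $X$ in each level-$j$ cube. The sum of these masses is a probability measure $\mu$, and every level-$j$ cube has mass at least $2^{-j}/N_j$.

Assign $[0,1]$ to the unit cube. Recursively, divide the interval of a cube among its children in proportion to their masses, and give each child the closed middle third of its share. A level-$j$ cube $Z$ then receives an interval of length
$$3^{-j}\mu(Z)\ge6^{-j}/N_j\gtrsim R^{-js_1}.$$
This interval is separated from those of its siblings by at least its own length.

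Let $\phi(x)$ be the point common to the intervals of all cubes containing $x$. If $x$ and $x'$ first lie in different cubes at level $j$, then $\|x-x'\|\le\sqrt kR^{1-j}$ and $|\phi(x)-\phi(x')|\gtrsim R^{-js_1}$, as required.

**Step 2: a map $y\mapsto(u,G)$ on $[0,1]$ with $|y-y'|\lesssim\varrho^\gamma$, where $\gamma=(1-\beta)s_1$.**

Note that $\gamma<(p+\chi n)/2$. Choose a large $S$ for which $B=S^\gamma$ is an integer, and let
$$\mathcal D=\{0,\dots,\lfloor S^{1/2}/4\rfloor\}^p\times\{0,\dots,\lfloor S^{\chi/2}/4\rfloor\}^n .$$
For large $S$, we have $|\mathcal D|\ge4^{-p-n}S^{(p+\chi n)/2}\ge B$. Fix an injection of the base-$B$ digits into $\mathcal D$.

Fix a base-$B$ expansion of each $y\in[0,1]$, and let $(\sigma_j,\zeta_j)\in\mathcal D$ be the image of its $j$th digit. For a small $\tau>0$, define
$$u=u_0+\tau\sum_{j\ge1}\sigma_jS^{-j/2},\qquad G=G_0+\tau\sum_{j\ge1}\zeta_jS^{-j\chi/2}.$$
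If $\chi=0$, every $\zeta_j$ is zero. For $Y\ge2$ and $j\ge0$,
$$\sum_{i>j}(Y/4)Y^{-i}\le Y^{-j}/2 .\tag{4}$$
We apply this with $Y=S^{1/2}$, and also with $Y=S^{\chi/2}$ if $\chi>0$. The case $j=0$ shows that each coordinate moves by at most $\tau/2$.

Suppose the expansions of $y$ and $y'$ first differ at place $j$. Then $|y-y'|\le B^{1-j}$. By (4), either some coordinate of $u$ differs by at least $\tau S^{-j/2}/2$, or $\chi>0$ and some coordinate of $G$ differs by at least $\tau S^{-j\chi/2}/2$. Hence $\varrho\gtrsim S^{-j}$, and so $\varrho^\gamma\gtrsim B^{-j}$.

**Step 3: composition.** To each $x\in X$, attach the pair $(u,G)$ that Step 2 assigns to $\phi(x)$. Since $X_0$ and $\tau$ are small, Lemma 2.1(1) gives an instance in $\mathcal N$ with coordinates $(x,u,G)$. Any two of these instances satisfy
$$\xi^{s_1}\lesssim|\phi(x)-\phi(x')|\lesssim\varrho^{(1-\beta)s_1}.$$
They form a flat set whose set of optima is $X$. ∎

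### D.2 Proof of Theorem 6.2

Since $k\le\min(U,d)$ and $d\ge2$, we have $4k<(U+1)(d+1)$. This rearranges to $2k<n+2p$. As $s\le k$, it follows that $(2s-p)/(2s+n)<1/2$.

*Lower bounds.* Let $0<\beta<1/2$. Suppose an algorithm has $\mathsf L_T=O(T^\beta)$ and $\mathsf Q_T=O(T^\chi)$, with $\chi\le\beta$, on a set whose optima cover $X$. By Theorem 5.2(1) and Proposition 6.3, $X$ is covered by countably many sets of upper box dimension at most $s_*$. Hence
$$2(1-\beta)s\le p+\chi n .$$
For any algorithm we may take $\chi=\beta$, which gives $\beta\ge(2s-p)/(2s+n)$. For a non-probing algorithm we may let $\chi\downarrow0$, which gives $2(1-\beta)s\le p$.

*Upper bounds.* Suppose $2(1-\beta)s<p+\chi n$ and $\beta<1/2$. Then $X$ is a countable union of sets of upper box dimension less than $s_*$. By Proposition 6.3, each is the set of optima of a flat set. Theorem 5.2(2) gives one algorithm with cost $O(T^\beta\log^2T)$ on all these flat sets.

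Taking $\chi=\beta$ gives the formula for $\beta^*$. Taking $\chi=0$ gives a non-probing algorithm, and so gives the formula for $\beta^\circ$ whenever its value is below $1/2$. Finally, Algorithm 1 with an empty list and $g_t=0$ is non-probing and has cost $O(\sqrt T\log T)$ everywhere, by Lemma 3.1. Thus $\beta^\circ\le1/2$. ∎

## Appendix E: Proofs for Programs on a Grid

If the cube of levels is small, Lemmas 2.1 and 4.1 hold with constants uniform over it. Let $W=\operatorname{span}F$. Since $W$ is rational, we can write
$$\mathbb Z^d=\Lambda'\oplus(\mathbb Z^d\cap W^\perp),$$
where $\Lambda'$ has rank $r$. Orthogonal projection maps $\Lambda'$ bijectively onto a lattice $\Lambda\subset W$, which is also the projection of $\mathbb Z^d$. We need a standard first-moment count from metric Diophantine approximation.

**Lemma E.1.** *For every fixed $A$ and all $R,\varepsilon>0$, the optimum $x$ satisfies*
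$$\mathbb E_\alpha\,\#\{z\in\Lambda\setminus\{0\}:\|z\|\le R,\ |\langle z,x\rangle|\le\varepsilon\}\le C\varepsilon R^{r-1}.$$

*Proof.* If $r=1$, then $|\langle z,x\rangle|\ge c\|z\|$, and the claim is immediate. Let $r\ge2$. The optimum is an affine function of $\alpha_J$ with a uniformly bounded inverse, so it has a bounded density on $F$.

We claim that $\Pr(|\langle z,x\rangle|\le\varepsilon)\le C\varepsilon$ for every unit $z\in W$. Let $z_\parallel$ be the component of $z$ parallel to $F$. If $\|z_\parallel\|\ge c$, the event confines $x$ to a slab of width $O(\varepsilon)$ in $F$, and the claim follows.

Otherwise $r=k+1$, and all points of $F$ have the same nonzero component $x_\perp$ orthogonal to the directions of $F$. Then
$$|\langle z,x\rangle|\ge\|x_\perp\|\sqrt{1-c^2}-c ,$$
which is a positive constant for small $c$. The claim holds in this case as well.

The expected count is therefore at most $C\varepsilon\sum_{z\in\Lambda,\,0<\|z\|\le R}\|z\|^{-1}\le C\varepsilon R^{r-1}$. ∎

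**Proof of Theorem 7.1, part 1.** Call the instance *isolated* if no $z\in\Lambda\setminus\{0\}$ has both $\|z\|\le q/\sqrt h$ and $|\langle z,x\rangle|\le q/h$. By Lemma E.1, it fails to be isolated with probability at most
$$Cq^rh^{-(r+1)/2}=C(h_q/h)^{(r+1)/2}.$$

Fix an isolated instance $M$. By Lemma 3.1 and Cauchy–Schwarz, the rounds that are not good and the good rounds with $t<h^2$ together cost $O(\min(h,\sqrt T)\log T)$ in expectation.

In a good round with $t\ge h^2$, we have $\|M_t-M\|\le h^{-1/2}$. Since $q$ is large, $M_t\in\mathcal N$. Each row of $q(M_t-M)_J$ is an integer vector of norm at most $q/\sqrt h$. By isolation, its inner product with $x$ either vanishes or exceeds $q/h$ in absolute value.

By Lemma 2.1(3), the pair $(M_t,M)$ thus has $\xi=0$ or $\xi\gtrsim1/h$. In both cases,
$$\ell_M(x_t)\le\xi\lesssim h\xi^2\lesssim h\iota_t^2 .$$
These rounds cost $O(h\log^2T)$ in total, and they occur only if $h\le\sqrt T$. ∎

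**Proof of Theorem 7.1, part 2.** Since $\mathsf Q_T\le2\mathsf L_T$, we may assume $D\le2H$. Let $N\asymp q^{Ud}$ be the number of matrices in the support. For a given $\alpha$, call a matrix *cheap* if $\mathsf L_T\le H$ and $\mathsf Q_T\le D$, and let $Z_\alpha$ be the number of cheap matrices. We partition the matrices into few cells, and then show that few cheap pairs share a cell.

*Cells.* Fix $i\in J$. Put two matrices in the same *slice* if they agree outside row $i$ and their $i$th rows differ by an element of $\Lambda'/q$. There are $O(Nq^{-r})$ slices, each lying in a bounded part of an $r$-dimensional affine space. Within a slice, the other $d-1$ binding constraints are fixed, so the optima lie on a line. Also $\iota\asymp\xi$ within a slice, by Lemma 2.1(3).

Split each slice into $O(D^{r/2})$ pieces of diameter at most $(C_0D)^{-1/2}$. The optima of a piece lie in a segment of length $O(D^{-1/2})$. Cut this segment into intervals of length at most $c/H$, and split the piece into *cells* accordingly. Since $D\le2H$ and $H\ge1$, each piece has $O(H/\sqrt D)$ cells. The total number of cells is at most
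$$CNq^{-r}HD^{(r-1)/2}.\tag{5}$$

*Pairs.* For two cheap matrices in one cell, Lemma 4.1 gives $\xi\le CH/T+CH\xi^2$. For small $c$, this forces $\iota\asymp\xi\lesssim H/T$.

If the two matrices are distinct, let $z$ be the projection onto $W$ of $q$ times the difference of their $i$th rows. Then
$$z\in\Lambda\setminus\{0\},\qquad\|z\|\le q/\sqrt D,\qquad|\langle z,x\rangle|\lesssim qH/T ,$$
where $x$ is the optimum of the first matrix. The first matrix and $z$ determine the second. By Lemma E.1, the expected number of ordered cheap pairs sharing a cell, including equal pairs, is at most
$$N\big(1+Cq^rHD^{-(r-1)/2}/T\big).\tag{6}$$

*Conclusion.* By Cauchy–Schwarz, $Z_\alpha^2$ is at most the number of cells times the number of such pairs. Combining (5) and (6),
$$\Big(\frac{\mathbb E_\alpha Z_\alpha}N\Big)^2\le\frac{\mathbb E_\alpha Z_\alpha^2}{N^2}\le C\Big(\frac{HD^{(r-1)/2}}{q^r}+\frac{H^2}T\Big).$$
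The left side is the square of the probability in the statement. ∎
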